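# Even a Simplex Can Force the Full Cost of Dimension in Any-m Feasible Arm Identification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In any-$m$ feasible arm identification, an agent looks among $K$ arms for $m$ whose mean vectors lie in a polyhedron $P\subset\mathbb R^D$. The error bound for MD-APT-ANY contains a factor $5^D$, so it is informative only when the budget grows linearly with $D$. We show that this growth can be necessary even when $P$ is a simplex. For $D\ge38$, $m<K$ and Gaussian arms with covariance $\sigma^2I$, we construct a simplex for which tolerance $\epsilon$ and error probability below $1/3$ require $\Omega(KD\sigma^2/\epsilon^2)$ pulls, with no logarithmic loss. We also show that $5^D$ cannot be replaced by $e^{o(D)}$ on polytopes with $3D$ constraints. Finally, we give a cone with $D$ facets for which testing membership of a Gaussian mean is as hard, up to a constant, as estimating the mean. The construction writes a recursive secret-sharing scheme as a linear program of linear size.

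## 1 INTRODUCTION

Pure exploration bandits model a short trial that narrows many options down to a few. When the options are bidding strategies, each is judged on several metrics at once, and the acceptable values form a polyhedron $P\subset\mathbb R^D$. An experimenter therefore needs to know how the cost of the trial grows with the number of metrics.

Katz-Samuels and Bagherjeiran [10] formulate this task as any-$m$ feasible arm identification. Their algorithm, MD-APT-ANY, has an error bound with a prefactor $5^D$. This is the price of estimating an entire mean vector in Euclidean norm, and it multiplies the budget by $D$.

There are two reasons to hope for less. First, deciding whether a mean lies in a set can be cheaper than estimating it. For boxes and Gaussian noise the saving is at least a factor of order $\log D$ (Theorem 3). Second, a polyhedron with few constraints is a simple object, and one might expect it to behave like a box.

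We show that the saving can vanish with $D+1$ constraints, the fewest that a bounded polyhedron of positive volume can have. Our lower bounds hold for $D\ge38$, $m<K$ and Gaussian arms with known covariance $\sigma^2I$.

- For a suitable simplex, tolerance $\epsilon$ requires a budget of order $KD\sigma^2/\epsilon^2$.
- In terms of the complexity $H$ of [10], the required budget is of order $\sigma^2DH$. When $K\ge mD^{1+o(1)}$, this holds even if the feasible arms have a margin exceeding $2\epsilon$.
- A standard elimination rule that is given the target error $\delta$ matches $\sigma^2DH$ up to a constant factor and an additive $K$, provided the budget $T$ satisfies $K(1+\log_2T)/\delta\le2^D$.

## 2 RELATED WORK

Feasible arm identification was introduced in [12], and its any-$m$ form in [10]. Lower bounds for finding good arms with scalar rewards [4, 8, 11] describe the dependence on the gaps and the number of arms. They do not involve a dimension.

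The closest work is by Blanchard, Carpentier and Gutzeit [2], who test whether a Gaussian mean lies in a closed convex set. With $n$ samples of unit variance, a Euclidean separation of order $\sqrt{D/n}$ always suffices (their Theorem 3.3). The orthant requires order $\sqrt{D/n}/\ln^{3/2}D$ (their Theorem 3.6), which leaves a factor $\ln^3D$ in the sample size. Their proof matches moments coordinate by coordinate, as do related bounds for norms [3, 14] and for tolerant testing [9]. We remove the logarithms using a linear image of the orthant, and show that the orthant itself cannot give this result. Lower bounds without logarithms are known for worst-case smooth functionals [13], but those functionals need not be convex or have short polyhedral descriptions.

Our ingredients come from other areas. We use Shamir's polynomial secret sharing [16], concatenated as in Forney's codes [7]. Recursive sharing against random leakage appears in [1], and the reduction from noise to erasures in [5]. Writing a dynamic program as a linear program is classical [15]. What we add is a recursion with growing alphabets that keeps the distance, the secrecy and a linear number of constraints at the same time.

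## 3 SETUP

We use the model of [10]. The polyhedron $P=\{x:a_j^\top x\le b_j,\ j\in[M]\}$ has positive volume and diameter at most $2B$. Pulling arm $i\in[K]$ gives an independent sample $Y\in\mathbb R^D$ with mean $\mu_i$. After at most $T$ adaptive pulls, a possibly randomized algorithm returns $\widehat S\subset[K]$.

Arm $i$ is *feasible* if $\mu_i\in P$. Let $\Gamma_m$ be the $m$th largest value of $\operatorname{dist}(\mu_i,\partial P)$ among feasible arms, or $0$ if there are fewer than $m$. For $\epsilon>0$, put
$$H_m^{(\epsilon)}=\sum_{i\in[K]}\big[\operatorname{dist}(\mu_i,\partial P)+\max(\Gamma_m,\epsilon)\big]^{-2}.$$
The algorithm *errs* unless its output meets the applicable requirement:

1. If $\epsilon<\Gamma_m/2$, then $\widehat S$ consists of $m$ feasible arms.
2. Otherwise, $\min(|\{i:\mu_i\in P\}|,m)\le|\widehat S|\le m$, and every returned arm has its mean within $2\epsilon$ of $P$.

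For arms with sub-Gaussian norm at most $R$ and $T\ge2K\lceil\log_2(B/\epsilon)\rceil$, Theorem 1 of [10] bounds the error probability of MD-APT-ANY by a constant times
$$5^D\,K\log(T)\log_2(B/\epsilon)\exp\left(-\frac{T}{2592\log_2(B/\epsilon)\,H_m^{(\epsilon)}R^2}\right).\tag{1}$$
Here we read the symbol $H_m$ in that theorem as $H_m^{(\epsilon)}$.

Our lower bounds use *Gaussian instances*, with arms $\mathcal N(\mu_i,\sigma^2I)$. These have $R=O(\sigma+\max_i\|\mu_i\|_2)$. Our bandit upper bounds need only
$$\mathbb E\,e^{u^\top(Y-\mu_i)}\le e^{\sigma^2\|u\|_2^2/2}\qquad\text{for all }u\in\mathbb R^D.\tag{2}$$

We also consider one Gaussian arm pulled $n$ times, and a set $P$ that may be unbounded. We call $P$ *testable at separation $\rho$* if some test of $\mu\in P$ against $\operatorname{dist}(\mu,P)\ge\rho$ has worst-case error probabilities summing to at most $1/3$.

## 4 CONSTRUCTION

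**Background.** We want a polyhedron with at most $D$ constraints and two random points. One point should always lie inside the polyhedron, and the other at distance $\Omega(\sqrt D)$ from it. Their laws should be nearly equal after adding noise of constant variance to each coordinate.

**The Polyhedron.** Let $D\ge38$, $q_j=2^{j+4}$ and $N_j=\prod_{i=0}^{j-1}q_i$, with $N_0=1$. Let $L$ be the largest integer with $38N_L\le D$, and put
$$k=\lfloor D/(38N_L)\rfloor,\qquad N=kN_L.$$
Then $1\le k<q_L$ and $D/76\le N\le D/38$.

Take $k$ trees with leaves at level $0$ and roots at level $L$. A node $v$ at level $j+1$ has one child $v_t$ for each element $t$ of the field $\mathbb F_{q_j}$. The forest has $N$ leaves.

The possible *labels* of a level-$j$ node are the elements of $\mathbb F_{q_j}$. Since $q_{j+1}=2q_j$, we fix a bijection and also write a label at level $j+1$ as a pair $(\alpha,\beta)\in\{0,1\}\times\mathbb F_{q_j}$.

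There is one coordinate $x_{v,y}$ for each node $v$ and each of its possible labels $y$. For $v$ at level $j$, write $z_{v,y}=8^jx_{v,y}$. For each node $v$ at level $j+1$ and each $(\alpha,\beta,u)\in\{0,1\}\times\mathbb F_{q_j}^2$, impose
$$z_{v,(\alpha,\beta)}\ \ge\ \frac1{q_j}\sum_{t\in\mathbb F_{q_j}}z_{v_t,\ \alpha t^2+\beta t+u}.\tag{3}$$
Also impose
$$\frac1k\sum_{v\text{ a root}}z_{v,1}\ \le\ \frac12.\tag{4}$$
Lemma 1 shows that this uses at most $D$ coordinates. Pad with unconstrained coordinates to obtain a polyhedron $P_0\subset\mathbb R^D$.

**The Means.** Let $\eta_j=\sum_{i=0}^{j-1}3/q_i$, so that $\eta_0=0$ and $\eta_j<3/8$.

> **Procedure 1: drawing the random point $X^e$, for $e\in\{0,1\}$**
>
> 1. Give every root $v$ the label $\lambda(v)=e\in\mathbb F_{q_L}$.
> 2. Work downward. At a node $v$ of level $j+1$ with label $(\alpha,\beta)$, draw a fresh uniform $u_v\in\mathbb F_{q_j}$ and set $\lambda(v_t)=\alpha t^2+\beta t+u_v$.
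> 3. For $v$ at level $j$, set $X^e_{v,y}=8^{-j}(\mathbf 1\{y=\lambda(v)\}+\eta_j)$.
> 4. Set the padding coordinates to zero.

Throughout, let
$$c=2^{-43},\qquad\omega=16^{1+\sqrt{2\log_2D}}=D^{o(1)}.$$
We have not optimized the constants.

**Theorem 1.** *Let $D\ge38$ and $\Delta,\sigma>0$. There is a simplex $P\subset\mathbb R^D$ with the following property. For all $1\le m<K$ and every algorithm with budget*
$$T\le c\,KD\sigma^2/\Delta^2,$$
*there is a Gaussian instance on which:*

1. *exactly $m$ arms are feasible, and each has $\operatorname{dist}(\mu_i,\partial P)\ge\Delta/(\omega\sqrt D)$;*
2. *every other arm has $\operatorname{dist}(\mu_i,P)>\Delta$;*
3. *with probability at least $1/3$, $\widehat S$ is not the set of feasible arms.*

*The same holds for a polytope with at most $3D$ constraints and diameter at most $72\Delta$. In both cases $\|\mu_i\|_2\le25\Delta$ for all $i$.*

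Taking $\Delta=2\epsilon$ gives the bound $\Omega(KD\sigma^2/\epsilon^2)$, because the set of feasible arms is then the only correct output. The theorem also limits how far (1) can be improved.

**Corollary 1.** *Let $D\ge38$, $1\le m<K$ and $H>0$.*

1. *There are a simplex and a tolerance $\epsilon$ such that every algorithm with $T\le(c/4)\sigma^2DH$ errs with probability at least $1/3$ on some Gaussian instance with $H_m^{(\epsilon)}\le H$.*
2. *If $K\ge mD\omega^2$, they can be chosen so that this instance also has $\epsilon<\Gamma_m/2$.*
3. *Suppose an algorithm satisfies (1), for every $D$, $K$ and $m$, on all polytopes with at most $3D$ constraints, with $5^D$ replaced by $\Lambda(D)$ and $2592$ replaced by any constant. Then $\Lambda(D)\ge e^{\Omega(D)}$.*

The following upper bounds use standard methods; the first is successive elimination [6]. We include them to show how tight the corollary is.

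**Theorem 2.** *Assume (2), and let $\delta\in(0,1)$.*

1. *Put $\ell=\ln\big(5^DK(1+\log_2T)/\delta\big)$. There is an algorithm, given $\delta$, that errs with probability at most $\delta$ whenever $T\ge K+256\sigma^2\ell H_m^{(\epsilon)}$.*
2. *If $\epsilon<\Gamma_m/2$, uniform allocation can achieve error probability at most $\delta$ whenever $T\ge K+32\sigma^2K\ln(2KM/\delta)H_m^{(\epsilon)}$.*

When $K(1+\log_2T)/\delta\le2^D$, part 1 gives a budget of $K+O(\sigma^2DH_m^{(\epsilon)})$. When $M=O(D)$, $\delta$ is fixed and $K=o(D/\log D)$, part 2 gives $K+o(\sigma^2DH_m^{(\epsilon)})$. So for $m=1$, the condition on $K$ in Corollary 1(2) is necessary up to a factor $D^{o(1)}$.

**Intuition for the Construction.** The inequalities (3) compute a score: the best agreement between the leaf coordinates and a labeling whose roots carry the label $1$. The point $X^1$ has perfect agreement. For $X^0$, each level adds at most $2/q_j$ of accidental agreement, and these terms are summable because the alphabets grow. The trees branch fast enough that the larger alphabets add few constraints. A single child says nothing about its parent's label, so the probability that a label leaks is roughly squared at each level.

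**Comparison with the Orthant.** A simplicial cone is an invertible linear image of the orthant. The two have the same number of facets, but they can have different testing rates.

**Theorem 3.**

1. *For $D\ge38$, there is a simplicial cone in $\mathbb R^D$ that, for all $n$ and $\sigma$, is not testable at separation $2^{-20}\sigma\sqrt{D/n}$.*
2. *There is a universal $C$ such that, for all sufficiently large $D$, every product of $D$ closed intervals is testable at separation $C\sigma\sqrt{D/(n\ln D)}$. The intervals may be unbounded.*

Part 1 matches the general upper bound of [2]. Part 2 applies the approximate-then-debias method of [3, 14].

## 5 PROOFS

### 5.1 Geometry

**Lemma 1.** *The system (3)–(4) has at most $D$ coordinates and at most $D$ inequalities. Every value of $X^0$ lies in $P_0$, at distance greater than $1/\omega$ from each constraint hyperplane. Every value of $X^1$ is at distance greater than $\sqrt D/18$ from $P_0$.*

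*Proof. Size.* Level $j$ has $V_j=Nq_j/N_j$ coordinates. We have $V_0=16N$ and $V_{j+1}/V_j=2/q_j\le1/8$, so $\sum_jV_j\le128N/7\le D$. Level $j+1$ contributes $2q_j^2N/N_{j+1}=2V_j$ inequalities. The total is at most $256N/7+1\le38N\le D$.

*The point $X^0$.* At this point, the right side of (3) equals $\eta_j$ plus the fraction of $t$ for which $\alpha t^2+\beta t+u=\lambda(v_t)$.

If $(\alpha,\beta)=\lambda(v)$, the left side is $1+\eta_{j+1}$, so the slack is at least $3/q_j$. Otherwise the left side is $\eta_{j+1}$. The agreeing values of $t$ are then roots of a nonzero polynomial of degree at most two, so the slack is at least $1/q_j$.

In the $x$ coordinates, the normal of (3) has squared norm $64^{j+1}+64^j/q_j<4\cdot64^{j+1}$. The distance to its hyperplane therefore exceeds
$$\frac1{2\cdot8^{j+1}q_j}=16^{-j-2}\ge16^{-L-1}.$$
Inequality (4) has slack $1/2-\eta_L>1/8$ and a normal of norm at most $8^L$, so the same lower bound holds. Finally, $2^{L^2/2}\le N_L\le D$ gives $16^{L+1}\le\omega$.

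*The point $X^1$.* Let $\lambda$ be its labeling, and take any $x\in P_0$. Apply (3) at each internal node $v$ with $(\alpha,\beta)=\lambda(v)$ and $u=u_v$. This shows that the average of $z_{v,\lambda(v)}$ over level $j$ is nondecreasing in $j$. By (4), the average is at most $1/2$ at the roots, and hence also at the leaves.

At every leaf, $z_{v,y}=x_{v,y}$ and $X^1_{v,\lambda(v)}=1$. Thus
$$\sum_{v\text{ a leaf}}\big(X^1_{v,\lambda(v)}-x_{v,\lambda(v)}\big)\ge N/2.$$
By Cauchy–Schwarz, $\|X^1-x\|_2\ge\sqrt N/2>\sqrt D/18$. ∎

Let $F$ be the closed $(1/\omega)$-neighborhood of the support of $X^0$. Let $G$ be the closed $(\sqrt D/18)$-neighborhood of the support of $X^1$. Both sets are compact.

**Lemma 2.** *There is a set of each of the following types that contains $F$ and is disjoint from $G$:*

1. *a polytope with at most $3D$ constraints and diameter at most $4\sqrt D$;*
2. *a translated simplicial cone;*
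3. *a simplex.*

*Proof.* Since $X^e\in[0,11/8]^D$, the polytope $P_0\cap[-1,3]^D$ proves the first claim.

Write the inequalities of $P_0$ as $a_j^\top x\le b_j$. By Lemma 1 and compactness, $\max_j(a_j^\top x-b_j)$ is bounded above by a negative number on $F$ and below by a positive number on $G$. Both properties survive small perturbations of the normals. There are at most $D$ normals, so we may perturb them to be linearly independent.

Extend them to a basis $a_1,\dots,a_D$, and choose the new offsets large enough that the new inequalities hold on $F$. This gives a translated simplicial cone. Adding the inequality $-\sum_{j\le D}a_j^\top x\le b$ for a large $b$ gives a simplex that contains $F$. Adding inequalities preserves disjointness from $G$. ∎

### 5.2 Indistinguishability

**Lemma 3.** *Let $0\le\kappa\le2^{-15}$, and let $Z\sim\mathcal N(0,I_D)$ be independent of $X^0$ and $X^1$. The laws of $\kappa X^0+Z$ and $\kappa X^1+Z$ are at total variation distance at most $1/64$.*

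*Proof.* Call a finite family of laws $(Q_y)$ *$p$-hidden* if all of them dominate a common measure of mass $1-p$. Equivalently, $Q_y=(1-p)Q+pQ'_y$ for some laws $Q$ and $Q'_y$. We use two facts.

- A family of $q$ laws at pairwise total variation distance at most $\tau\le1/q$ is $q\tau$-hidden. Indeed, their densities satisfy $\int\min_yf_y\ge1-\sum_y\int(f_{y_0}-f_y)_+$ for any fixed $y_0$.
- If $(Q_y)$ is $p$-hidden and $(W_y)$ is $p'$-hidden, with $p+p'\le1$, then $(Q_y\otimes W_y)$ is $(p+p')$-hidden.

First consider the noisy coordinates of a single level-$j$ node, given its label. These are $q_j$ Gaussian laws with identity covariance, whose means are $\sqrt2\kappa8^{-j}$ apart. Their pairwise total variation distance is at most $\kappa8^{-j}\le1/(8q_j^3)$. The family is therefore $1/(8q_j^2)$-hidden.

Now let $Q_{j,y}$ be the law of all noisy coordinates in the subtree of a level-$j$ node with label $y$. We prove by induction that $(Q_{j,y})_y$ is $p_j$-hidden, where
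$$p_j=\frac1{4q_j^2}.$$
The preceding paragraph covers $j=0$.

For the inductive step, write $Q_{j,y}=(1-p_j)Q+p_jQ'_y$. Take a node $v$ at level $j+1$ with label $(\alpha,\beta)$. Its children's subtrees can be generated as follows. Draw $u_v$, and independently mark each child with probability $p_j$. Sample each unmarked child's subtree from $Q$, and the subtree of each marked child $v_t$ from $Q'_{\alpha t^2+\beta t+u_v}$.

Each single label $\alpha t^2+\beta t+u_v$ is uniform. So, given any set of at most one marked child, the law of the output does not depend on $(\alpha,\beta)$. At least two children are marked with probability at most
$$\frac{(q_jp_j)^2}2=\frac1{8q_{j+1}^2}.$$
The joint laws of the children's subtrees thus form a $1/(8q_{j+1}^2)$-hidden family. Given its label, the node's own noisy coordinates are independent of these subtrees and are also $1/(8q_{j+1}^2)$-hidden. The second fact completes the induction.

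The $k$ trees are independent, and the padding coordinates have the same law in both cases. The total variation distance is therefore at most $kp_L\le1/(4q_L)\le1/64$. ∎

### 5.3 Lower Bounds

*Proof of Theorem 1.* Put $s=18\Delta/\sqrt D$. Let $P$ be $s$ times the simplex or the polytope of Lemma 2. An arm of *type* $e$ has its mean drawn from the law of $sX^e$, independently of the other arms. Type 0 arms are feasible with the stated margin, and type 1 arms are farther than $\Delta$ from $P$. All means have norm at most $(11/8)s\sqrt D\le25\Delta$.

Let $n=\lfloor2^{-30}\sigma^2/s^2\rfloor$. We claim that the first $n$ samples of a type 0 arm and of a type 1 arm have laws within $1/64$ in total variation. This is trivial if $n=0$. Otherwise, the sample mean is sufficient, and after multiplication by $\sqrt n/\sigma$ it has the law in Lemma 3 with $\kappa=s\sqrt n/\sigma$. We also have $n+1>2^{-39}D\sigma^2/\Delta^2$, so
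$$T/(n+1)\le K/16.\tag{5}$$

Define a reference model $\mathbb P_0$ and a set $J$ of candidate arms as follows.

- If $m\le K/2$, arms $1,\dots,m-1$ have type 0, and the arms in $J=\{m,\dots,K\}$ have type 1.
- If $m>K/2$, the arms in $J=[m+1]$ have type 0, and the others have type 1.

In both cases $|J|\ge\max(2,K/2)$. For $i\in J$, let $\mathbb P_i$ be the model obtained by switching the type of arm $i$. Its set $S_i$ of feasible arms has size $m$, and the sets $S_i$ are distinct.

Let $T_i$ be the number of pulls of arm $i$. The event $\{T_i>n\}\cup\{\widehat S=S_i\}$ is determined by the first $n$ samples of arm $i$, the samples of the other arms and the algorithm's randomness. Hence
$$\mathbb P_i(\widehat S=S_i)\le\mathbb P_0(\widehat S=S_i)+\mathbb P_0(T_i>n)+\frac1{64}.$$
By (5), at most $K/16$ arms are pulled more than $n$ times. Averaging over $J$ gives
$$\frac1{|J|}\sum_{i\in J}\mathbb P_i(\widehat S=S_i)\le\frac12+\frac18+\frac1{64}<\frac23.$$
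The left side is an average over Gaussian instances that satisfy properties 1 and 2. At least one of them also satisfies property 3. ∎

*Proof of Corollary 1.* For part 1, take $\epsilon=\sqrt{K/H}$ and $\Delta=2\epsilon$. Every instance then has $H_m^{(\epsilon)}\le K/\epsilon^2=H$, and $cKD\sigma^2/\Delta^2=(c/4)\sigma^2DH$.

For part 2, take $\Delta=\sqrt{2K/H}$ and any $\epsilon<\Delta/(2\omega\sqrt D)$. The instances of Theorem 1 then have $\epsilon<\Gamma_m/2$ and
$$H_m^{(\epsilon)}\le\frac{mD\omega^2+K}{\Delta^2}\le H.$$
The theorem applies to all $T\le(c/2)\sigma^2DH$.

For part 3, use the polytope of Theorem 1 with $K=2$, $m=1$, $\sigma=\Delta=2\epsilon$ and $T=\lfloor2cD\rfloor$. We may take $B/\epsilon=72$, and $H_m^{(\epsilon)}R^2=O(1)$. For large $D$ the condition on $T$ in (1) holds. We obtain $1/3\le\Lambda(D)\cdot O(\log D)\cdot e^{-\Omega(D)}$. ∎

*Proof of Theorem 3(1).* Take the cone of Lemma 2 with apex $x_*$, and translate the apex to the origin. Put $s=2^{-15}\sigma/\sqrt n$, and use the priors $\mu=s(X^e-x_*)$.

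The first prior is supported in the cone. The second is supported at distance greater than $s\sqrt D/18\ge2^{-20}\sigma\sqrt{D/n}$ from it. By Lemma 3 and sufficiency of the sample mean, the two error probabilities of any test sum to at least $63/64$. ∎

### 5.4 Upper Bounds

*Proof of Theorem 2(1).* The signed distance $d(x)=\operatorname{dist}(x,P^c)-\operatorname{dist}(x,P)$ is 1-Lipschitz. Put $\rho_r=\sigma\sqrt{8\ell/2^r}$. In phase $r=0,1,\dots$, do the following, stopping arbitrarily if the budget runs out.

1. Bring each undecided arm to $2^r$ pulls, and compute its sample mean $\widehat\mu_i$.
2. Accept the arm if $d(\widehat\mu_i)\ge\rho_r$, and reject it if $d(\widehat\mu_i)\le-\rho_r$.
3. If at least $m$ arms have been accepted, return $m$ of them.
4. Otherwise, if $\rho_r\le\epsilon$, return as many unrejected arms as possible, up to $m$.

The unit sphere has a $1/2$-net of size at most $5^D$ [17]. By (2) and a union bound, with probability at least $1-\delta$, the mean of the first $2^r$ samples of arm $i$ is at distance less than $\rho_r$ from $\mu_i$ for all $i$ and all $r\le\log_2T$. We work on this event.

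Accepted arms are feasible and rejected arms are infeasible. An arm left undecided by phase $r$ has $|d(\mu_i)|<2\rho_r$. In particular, $m$ arms have been accepted once $\rho_r\le\Gamma_m/2$. If $\epsilon<\Gamma_m/2$, the algorithm therefore returns in step 3. A return in either step meets requirement 2 of Section 3.

It remains to check the budget. Put $h_i=|d(\mu_i)|+\max(\Gamma_m,\epsilon)$. Arm $i$ enters phase $r\ge1$ only if
$$\rho_{r-1}>\max\big(|d(\mu_i)|/2,\ \Gamma_m/2,\ \epsilon\big)\ge h_i/4.$$
So at most $1+256\sigma^2\ell/h_i^2$ pulls of arm $i$ are ever requested. These numbers sum to at most $T$. ∎

*Proof of Theorem 2(2).* Normalize $\|a_j\|_2=1$, and pull every arm $n=\lfloor T/K\rfloor$ times. Return the $m$ arms with the largest scores $\min_j(b_j-a_j^\top\widehat\mu_i)$.

Except with probability $2KMe^{-n\Gamma_m^2/(8\sigma^2)}$, we have $|a_j^\top(\widehat\mu_i-\mu_i)|\le\Gamma_m/2$ for all $i$ and $j$. Then at least $m$ arms score at least $\Gamma_m/2$, while every infeasible arm scores less.

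The arm that defines $\Gamma_m$ shows that $H_m^{(\epsilon)}\ge1/(4\Gamma_m^2)$. The assumed budget thus gives $n\ge8\sigma^2\ln(2KM/\delta)/\Gamma_m^2$, so the exceptional probability is at most $\delta$. ∎

*Proof of Theorem 3(2).* Rescale so that the sample mean is $Y\sim\mathcal N(\mu,I)$. Let $h_j$ be the squared distance to the $j$th interval, and put $\theta=\sum_jh_j(\mu_j)=\operatorname{dist}(\mu,P)^2$. Each $h_j$ is convex, its derivative is 2-Lipschitz, and $|h_j'|=2\sqrt{h_j}$.

Fix a symmetric random variable $U$ whose characteristic function $\varphi$ is smooth and supported in $[-1,1]$. A normalized self-convolution of an even bump function provides such a $\varphi$. Put $W=\frac12\sqrt{\ln D}$, and assume $W\ge1$. Let $w$ be the real Schwartz function with Fourier transform $\widehat w(\xi)=\varphi(\xi/W)e^{\xi^2/2}$. Cauchy–Schwarz and Plancherel give
$$\int(1+|y|)|w(y)|\,dy=O\big(\|\widehat w\|_2+\|\widehat w''\|_2\big)=O(e^{W^2}).$$

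The convolution of $w$ with the standard normal density is the density of $U/W$. Hence
$$\mathbb E\,(h_j*w)(Y_j)=\mathbb E\,h_j(\mu_j+U/W)\in\big[h_j(\mu_j),\ h_j(\mu_j)+\mathbb EU^2/W^2\big].$$
Since $|h_j'(\mu_j+y)|\le2\sqrt{h_j(\mu_j)}+2|y|$, the Gaussian Poincaré inequality bounds the variance of $(h_j*w)(Y_j)$ by $O\big(e^{2W^2}(1+h_j(\mu_j))\big)$.

The statistic $\sum_j(h_j*w)(Y_j)$ therefore has mean in $[\theta,\theta+O(D/\ln D)]$ and variance $O(\sqrt D\,(D+\theta))$. Reject when it exceeds $C^2D/(2\ln D)$, for a large universal $C$. By Chebyshev's inequality, the error probability is $O(\ln^2D/\sqrt D)$, both when $\theta=0$ and when $\theta\ge C^2D/\ln D$. ∎

## 6 CONCLUSION

A short list of constraints does not by itself reduce the cost of dimension in any-$m$ feasible arm identification. Under a Euclidean tolerance, a simplex can force the agent to spend as much per arm, up to a constant, as estimating the whole mean would take. The prefactor in the guarantee for MD-APT-ANY must remain exponential in $D$ even with $3D$ constraints.

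We do not determine the best base of that exponential. We also do not address the factor $\log_2(B/\epsilon)$ for algorithms that are not given a target error. Theorem 3 shows that two cones with the same number of facets can have different testing rates, and it would be useful to know which geometric quantity separates them.
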